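\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\bv}{\mathbf v}
\newcommand{\pn}[2]{\|#1\|_{\mathcal B(#2)}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\ran}{ran}
\allowdisplaybreaks

\title{The Path Norm of Gaussian-Mixture Diffusion Scores:\\ Polytopes, Quadrics, and Sharp Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the path norm of a shallow ReLU network must grow in order to represent the diffusion score of a Gaussian mixture on a ball of radius $R$ in $\RR^d$. Sobolev estimates give a sufficient budget of order about $R^{d+4}$. For every mixture with a common covariance, we show that the least budget has exact order $(\log R)^N$, where the integer $N$ is read off from alternating sums over the faces of the polytope of means. For generic means spanning $k$ dimensions, $N=2\lfloor k/2\rfloor$. The budget is bounded only when the polytope is a zonotope. Unequal covariances can instead force a power of $R$. We find the exact order for every two-component mixture, and show that a generic mixture with any number of components has either a bounded budget or a budget of order $R^d$ up to logarithms. The lower bounds hold at every width and persist under approximation in $L^2(P_t)$. Consequently, the budget that is necessary and sufficient for denoising score matching to reach risk $\widetilde O(n^{-(d+3)/(2d+3)})$ from $n$ samples has order $(\log\log n)^N$ under a common covariance, and order $(\log n)^{d/2}$ for two components whose covariances have an invertible, indefinite difference.
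\end{abstract}

\section{Introduction}

A score-based generative model is trained on the marginals of a noising process. For the Ornstein--Uhlenbeck (OU) process
\[
 \mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad X_0\sim P_0,
\]
the object to be learned is the score $s_t=\nabla\log p_t$, where $p_t$ is the density of the law $P_t$ of $X_t$.

Liu, Yang and Zhu~\cite{LYZ} estimate $s_t$ by denoising score matching (DSM) over shallow ReLU networks with path norm at most a budget $M$. They approximate the score on a ball of radius $R\asymp\sqrt{\log n}$ and choose $M$ from a Sobolev norm on that ball. As they explain, the least admissible budget is an infimum over representing measures and is difficult to control directly. For finite Gaussian mixtures, their main example, the Sobolev budget has order $R^{d+4}$ when $d$ is odd and $R^{d+9/2}$ when $d$ is even.

We ask whether the budget has to grow with $R$ at all, and if so, how fast. Regularity does not suggest an answer. Under a common covariance, the score is analytic and each of its derivatives is bounded on $\RR^d$. With two components it is an affine map plus one $\tanh$ unit, and a fixed budget serves for all $R$. We will see that a third component, placed off the line through the first two, already makes every fixed budget inconsistent.

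\subsection{Main Results and Contributions}

\paragraph{Common covariance.}
Theorem~\ref{thm:common} gives the exact order $(\log R)^N$ for every mixture with a common covariance, with no assumption on the means or weights. For generic means spanning $k$ dimensions,
\[
 N=2\lfloor k/2\rfloor .
\]
Thus a triangle and a tetrahedron both cost $\log^2R$, and simplices of dimensions four and five both cost $\log^4R$. Opposite faces of the polytope can cancel. For instance, a symmetric ring of eight Gaussians has a bounded budget, whereas a ring of seven needs $\log^2R$.

\paragraph{Unequal covariances.}
Here the regions in which different components dominate are separated by quadrics, and the cost can be polynomial. Theorem~\ref{thm:two} gives the exact order for every two-component mixture. Theorem~\ref{thm:many} proves the time-uniform bound $R^d(\log R)^{K-1}$ for all mixtures of $K$ components, and shows that the power $R^d$ is generically necessary unless one covariance exceeds all the others.

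\paragraph{Implications for score estimation.}
The lower bounds come from explicit test functions, so they also apply to approximate representations. Theorem~\ref{thm:stat} converts them into the least budget for a prescribed $L^2(P_t)$ risk. It also shows that the estimator of~\cite{LYZ} keeps its rate when run with a budget of this minimal order.

\subsection{Related Work}

\paragraph{Norm Bounds for Diffusion Scores.}
Besides~\cite{LYZ}, sufficient norm budgets are given by Boffi et al.~\cite{BJTZ} for data with latent low-dimensional structure. Cole and Lu~\cite{CL} assume that the relative log-density is approximable by networks of small path norm. Dogariu and Bruna~\cite{DB} find obstructions to representing the OU path of certain pushforward laws with small Barron norm. To our knowledge, matching upper and lower bounds in the radius have not been obtained for mixture scores.

\paragraph{Structure of Barron Functions.}
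Ongie et al.~\cite{OWSS} express the cost of an infinitely wide shallow network through the Radon transform, and exhibit piecewise linear functions of infinite cost. E and Wojtowytsch~\cite{EW} show that singularities of Barron functions lie along affine subspaces. McCarty~\cite{McC} proves that a piecewise linear function of finite cost is a finite shallow network. These are the closest earlier results. Their obstructions are qualitative and come from nonsmoothness, whereas mixture scores are analytic and have finite cost on every ball. We use Radon inversion as in~\cite{OWSS} and homogeneous coordinates as in~\cite{Bach,EW}.

\paragraph{Polytopes and Harmonic Analysis.}
Alternating sums over flags of faces go back to Hadwiger~\cite{Had}. Varchenko and Gel'fand~\cite{VG} use such sums to detect the degree of a polynomial in Heaviside functions, and Lemma~\ref{lem:VG} below is a variant of their theorem. Koutschan et al.~\cite{KPS} use related sums to study the arity of piecewise linear functions. The contrast between logarithmic growth for polytopes and polynomial growth for curved bodies is familiar from Lebesgue constants of multiple Fourier series~\cite{Lif}. Truncated Hilbert transforms, oscillatory integral estimates, and decompositions of curved layers into plates are standard tools~\cite{Stein}.

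\subsection{Organization}
Section~\ref{sec:setup} defines the least budget. Sections~\ref{sec:common} and~\ref{sec:unequal} treat common and unequal covariances, and Section~\ref{sec:stat} gives the statistical consequences. The appendices contain the full proofs.

\section{Problem Setup}\label{sec:setup}

\subsection{Gaussian Mixtures under the OU Flow}

Let $d\ge2$, $K\ge2$, and $P_0=\sum_{i=1}^K\pi_i\,\mathcal N(\mu_i,\Sigma_i)$, with distinct components, $\pi_i>0$ and $\Sigma_i\succ0$. For $t\ge0$, the law $P_t$ is a mixture with the same weights, means $e^{-t}\mu_i$, and covariances $\Sigma_{i,t}=e^{-2t}\Sigma_i+(1-e^{-2t})I_d$. Hence $p_t=\sum_ie^{q_i}$ for quadratic polynomials $q_i$ whose coefficients are bounded uniformly in $t$, and
\begin{equation}\label{eq:score}
 s_t=\sum_{i=1}^KS_i(q_1,\dots,q_K)\,\nabla q_i,\qquad
 S_i(y):=\frac{e^{y_i}}{\sum_le^{y_l}} .
\end{equation}
We write $|\cdot|$ for the Euclidean norm. Constants $c,C>0$, and those implicit in $\asymp$, may depend on $P_0$ and $t$ unless stated otherwise. They never depend on the radius, width, accuracy or sample size.

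\subsection{Shallow Networks and the Least Budget}

Let $\sigma(u)=\max\{u,0\}$, and for $\theta\in\Sp^d$ let $\sigma_\theta(x)=\sigma(\theta\cdot(x,1))$. Following~\cite{LYZ}, let $\mathcal F_{m,M}$ consist of the vector fields each of whose coordinates has the form $\sum_{l=1}^ma_l\sigma_{\theta_l}$ with $\sum_l|a_l|\le M$. On $\Omega_R=\{|x|<R\}$, define
\[
 \pn fR:=\inf\Big\{\|\nu\|_{\rm TV}:\ f=\int_{\Sp^d}\sigma_\theta\,\mathrm d\nu(\theta)\ \text{ on }\Omega_R\Big\},
\]
taking the maximum over coordinates if $f$ is vector-valued. This is the least $M$ for which $f$ is a uniform limit on $\Omega_R$ of networks with budget $M$. We call it the \emph{cost} of $f$ on $\Omega_R$.

If $\ell$ is affine, the cost of $\sigma(\ell)$ is at most the length of the coefficient vector of $\ell$. It follows that affine functions have bounded cost, that precomposition with a linear contraction does not increase cost, and that a fixed invertible affine change of variables alters cost and radius by constant factors.

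\subsection{Building Blocks and Certificates}

All our upper bounds are assembled from the following consequence of Radon inversion.

\begin{lem}[Schwartz building blocks]\label{lem:block}
Let $G$ be a Schwartz function on $\RR^l$. Then
\[
 G(y)=\int_{\Sp^{l-1}}\phi_w(w\cdot y)\,\mathrm dw,\qquad
 |\phi_w^{(i)}(u)|\le C_i(1+|u|)^{-i-1}\quad(i\ge0),
\]
and each $\phi_w$ is odd if $G$ is odd. If $\ell_0,\dots,\ell_l$ are affine functions on $\RR^d$ with coefficients bounded by $B$, then
\[
 |\ell_0|\,G(\ell_1/\ell_0,\dots,\ell_l/\ell_0)
\]
agrees on $\{\ell_0\ne0\}$ with $\int\sigma_\theta\,\mathrm d\nu$ for some $\nu$ with $\|\nu\|_{\rm TV}\le CB$. The constants are uniform over bounded subsets of Schwartz space.
\end{lem}

Our lower bounds use duality. Let $\Gamma(R)$ be a positive power of $R$ or of $\log R$.

\begin{defi}[Certificates]
A function $f$ has \emph{certificates of order $\Gamma$} if, for all large $R$, there is $\zeta\in L^2(\Omega_R)$ with
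\[
 \|\zeta\|_{L^2}\le R^C,\qquad
 \sup_{\theta\in\Sp^d}|\langle\zeta,\sigma_\theta\rangle|\le C,\qquad
 |\langle\zeta,f\rangle|\ge c\,\Gamma(R).
\]
A vector field has them if a fixed linear combination of its coordinates does.
\end{defi}

Pairing with $\zeta$ shows that every $F$ then satisfies
\begin{equation}\label{eq:robust}
 \pn FR\ge c\,\Gamma(R)-R^C\|F-f\|_{L^2(\Omega_R)} .
\end{equation}
Having certificates is preserved by invertible affine changes of variables and by adding an affine function. It is also preserved by adding dummy variables, since $\zeta$ can be multiplied by a fixed bump of integral one in those variables.

\section{Mixtures with a Common Covariance}\label{sec:common}

Suppose that all $\Sigma_i$ coincide. Write $\Sigma_t=\Sigma_{1,t}$ and $B_t=e^{-t}\Sigma_t^{-1}$. Then
\begin{equation}\label{eq:common}
 s_t(x)=-\Sigma_t^{-1}x+B_tf_t(B_tx),\qquad
 f_t(y):=\frac{\sum_i\mu_i\,\pi_{i,t}\,e^{\mu_i\cdot y}}{\sum_i\pi_{i,t}\,e^{\mu_i\cdot y}},
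\end{equation}
where $\pi_{i,t}=\pi_i\exp(-\tfrac12e^{-2t}\mu_i^\top\Sigma_t^{-1}\mu_i)$. Let $\Pi$ be the convex hull of the means and let $k=\dim\Pi$.

\subsection{Jumps at Infinity}

For $v\in\RR^d$ and $\bv=(v_1,\dots,v_j)$, define
\[
 \delta_vf(y):=\lim_{r\to\infty}\big[f(y+rv)-f(y-rv)\big],\qquad
 \delta_{\bv}:=\delta_{v_j}\cdots\delta_{v_1}.
\]
We call $\delta_\bv f$ a \emph{$j$-fold jump} of $f$. The only $0$-fold jump is $f$ itself.

The jumps of $f_t$ are explicit. For $\epsilon\in\{\pm1\}^j$, let $I(\epsilon)$ be the set of indices $i$ that maximize $(\epsilon_1\mu_i\cdot v_1,\dots,\epsilon_j\mu_i\cdot v_j)$ in lexicographic order. The corresponding means are those on a face of $\Pi$. If $f_{t,I}$ denotes $f_t$ with both sums restricted to $I$, then
\begin{equation}\label{eq:jump}
 \delta_\bv f_t=\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\,f_{t,I(\epsilon)} .
\end{equation}
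Only the projections of the $v_l$ onto the $k$-dimensional span of $\Pi-\Pi$ matter. If one projection lies in the span of the earlier ones, then $I(\epsilon)$ does not depend on the corresponding sign, and the sum vanishes. So all jumps of order greater than $k$ vanish. In a nonzero $k$-fold jump every $I(\epsilon)$ is a single vertex, so $k$-fold jumps are constants determined by $\Pi$ and $\bv$.

\begin{defi}[Jump exponent]
Let $N_t$ be the largest $j\ge0$ such that some $j$-fold jump of $f_t$ is nonconstant, or $j$ is even and some $j$-fold jump is nonzero.
\end{defi}

\begin{theorem}[Least budget under a common covariance]\label{thm:common}
For every mixture with a common covariance and every $t\ge0$,
\[
 \pn{s_t}R\asymp(\log R)^{N_t},\qquad R\ge2 .
\]
If $N_t\ge1$, then $s_t$ has certificates of this order. Moreover, with $C$ depending only on $P_0$,
\[
 \sup_{t\ge0}\pn{s_t}R\le C(\log R)^{2\lfloor k/2\rfloor}.
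\]
\end{theorem}

\begin{proof}[Sketch of proof]
We decompose $f_t$ into products of smoothed signs and Schwartz functions, and show that the number $j$ of signs needed equals the highest order of a nonzero jump. Each sign is a superposition of bumps over $\log R$ scales, which gives cost $(\log R)^j$. For a pure product of an odd number of signs, one of the scale integrals telescopes.

Conversely, a truncated Hilbert transform along $v$ turns $f_t$ into approximately $(\log R)\,\delta_vf_t$, although its Fourier multiplier is bounded. Composing $j$ of them gives certificates for nonconstant jumps. When $j$ is even, the operator $1-y\cdot\nabla$ also detects constant jumps. The details are in Appendix~\ref{app:common}.
\end{proof}

\subsection{Reading the Exponent from the Polytope}

\begin{cor}[Geometry of the exponent]\label{cor:geom}
\textup{(a)} If $k\ge2$ and $\Pi$ has a facet that is a simplex and is parallel to no other facet, then $N_t=2\lfloor k/2\rfloor$ for all weights and all $t$. In particular, for Lebesgue-almost every choice of means,
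\[
 N_t=2\big\lfloor\tfrac12\min\{K-1,d\}\big\rfloor .
\]
\textup{(b)} The budget is bounded in $R$ if and only if, for every $v\neq0$, the restrictions of the measure with masses $\pi_{i,t}$ at $\mu_i$ to the faces exposed by $v$ and $-v$ agree up to translation and a constant factor. In that case $\Pi$ is a zonotope.
\end{cor}

\begin{example}[Rings and cubes]
Take an isotropic covariance. Equal weights on the vertices of a regular $K$-gon centered at the origin give $N_t=0$ for even $K$ and $N_t=2$ for odd $K$, by Corollary~\ref{cor:geom}.

Next let the means be $\{\pm1\}^k$ with $k\ge2$, and let all weights but one be equal. Each coordinate of a lexicographic vertex depends on a single sign $\epsilon_l$, so all $k$-fold jumps vanish. The jump along $(e_1,\dots,e_{k-1})$ has $k$-th coordinate $\pm[\tanh(y_k+a)-\tanh y_k]$ with $a\ne0$. Hence $N_t=k-1$. Together with simplices, this shows that every integer from $0$ to $2\lfloor d/2\rfloor$ occurs.
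\end{example}

The parity effect comes from the cost of the biases. It disappears when the domain is fixed and the slopes grow, as in the following statement about the softmax map $S$ of \eqref{eq:score}.

\begin{cor}[Softmax at low temperature]\label{cor:softmax}
For fixed $K\ge2$,
\[
 \pn{S(\beta\,\cdot)}1\asymp\beta(\log\beta)^{K-2}\qquad\text{as }\beta\to\infty .
\]
\end{cor}

\section{Mixtures with Unequal Covariances}\label{sec:unequal}

\subsection{Two Components}

With $\sig(u)=1/(1+e^{-u})$ and $q=q_1-q_2$, formula \eqref{eq:score} becomes
\begin{equation}\label{eq:two}
 s_t=\nabla q_2+\sig(q)\,\nabla q .
\end{equation}

\begin{theorem}[Least budget for two components]\label{thm:two}
Let $K=2$, and let $\Delta=\Sigma_1-\Sigma_2$ have rank $r\ge1$. For every $t\ge0$ we have $\pn{s_t}R\asymp R^{\alpha}$ for $R\ge2$, where $\alpha$ is given by
\[
\begin{array}{lcc}
\toprule
 & \mu_1-\mu_2\in\ran\Delta & \mu_1-\mu_2\notin\ran\Delta\\
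\midrule
 \Delta\succeq0\text{ or }\Delta\preceq0 & 0 & (r+3)/2\\
 \Delta\text{ indefinite} & r & r+1\\
\bottomrule
\end{array}
\]
If $\alpha>0$, then $s_t$ has certificates of order $R^\alpha$.
\end{theorem}

\begin{proof}[Sketch of proof]
Consider an invertible, indefinite $\Delta$. At distance $R$, the score changes by about $R$ across a layer of thickness $1/R$ around $\{q=0\}$. This layer splits into about $R^{d-2}$ nearly flat plates, each of cost $R^2$. Because the quadric is curved, no neuron can be aligned with many plates, and an oscillatory integral estimate shows that the costs add up. Appendix~\ref{app:unequal} treats all four cases.
\end{proof}

\subsection{Any Number of Components}

\begin{theorem}[Universal bound and generic dichotomy]\label{thm:many}
Every finite Gaussian mixture satisfies
\[
 \sup_{t\ge0}\pn{s_t}R\le CR^d(\log R)^{K-1},\qquad R\ge2,
\]
with $C$ depending only on $P_0$. Now fix $t\ge0$.
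\begin{enumerate}
\item[(a)] If some $\Sigma_i$ satisfies $\Sigma_i\succ\Sigma_l$ for all $l\ne i$, then $\sup_R\pn{s_t}R<\infty$.
\item[(b)] For Lebesgue-almost every other choice of $(\Sigma_1,\dots,\Sigma_K)$, and for all means and weights, $s_t$ has certificates of order $R^d$. In particular, $\pn{s_t}R\ge cR^d$.
\end{enumerate}
\end{theorem}

\section{Consequences for Score Estimation}\label{sec:stat}

Let $\mathcal R_t(F)=\mathbb E|F(X_t)-s_t(X_t)|^2$, and define the least budget for risk $\varepsilon$ by
\[
 M_t(\varepsilon):=\inf\{M:\ \mathcal R_t(F)\le\varepsilon\text{ for some }m\ge1\text{ and }F\in\mathcal F_{m,M}\}.
\]
Given independent $X_{0,i}\sim P_0$ and $Z_i\sim\mathcal N(0,I_d)$, the DSM estimator $\widehat s_t$ of~\cite{LYZ} minimizes
\[
 \sum_{i=1}^n\Big|F\big(e^{-t}X_{0,i}+\sqrt{1-e^{-2t}}\,Z_i\big)+\frac{Z_i}{\sqrt{1-e^{-2t}}}\Big|^2
 \qquad\text{over }F\in\mathcal F_{m,M}.
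\]

\begin{theorem}[Necessary and sufficient budget]\label{thm:stat}
Fix $t>0$ and $\eta\in(0,1)$. Let $\Gamma(R)=(\log R)^{N_t}$ in the setting of Theorem~\ref{thm:common}, and $\Gamma(R)=R^\alpha$ in the setting of Theorem~\ref{thm:two}. Then
\[
 M_t(\varepsilon)\asymp\Gamma\big(\sqrt{\log(1/\varepsilon)}\big)\qquad\text{as }\varepsilon\downarrow0 .
\]
Moreover, there are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] If $M=C\,\Gamma(\sqrt{\log n})$ and $m=\lceil n^{d/(2d+3)}\rceil$, then $\mathcal R_t(\widehat s_t)=\widetilde O(n^{-(d+3)/(2d+3)})$ with probability at least $1-\eta$, where $\widetilde O$ hides powers of $\log n$.
\item[(b)] If $M\le c\,\Gamma(\sqrt{\log n})$, then every $F\in\bigcup_m\mathcal F_{m,M}$ has $\mathcal R_t(F)>n^{-1/2}$.
\end{enumerate}
The lower bounds also hold with $\Gamma(R)=R^d$ in the setting of Theorem~\ref{thm:many}(b).
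\end{theorem}

Whenever $\Gamma$ is unbounded, a fixed budget therefore leaves a positive risk that no increase in width or sample size removes. For three non-collinear means with a common covariance, the right budget is $(\log\log n)^2$ in every ambient dimension. The Sobolev choice is at least of order $(\log n)^{(d+4)/2}$.

\section{Conclusion}

The least path norm of a Gaussian-mixture score is governed by how the components meet at infinity. Flat interfaces cost an integer power of $\log R$, determined by alternating sums over faces, while unbounded quadric interfaces cost a power of $R$. The same growth rates give the budget needed for score matching.

The orders are exact for all mixtures with a common covariance and for all two-component mixtures. For three or more components with unequal covariances, our generic bounds differ by a power of $\log R$, and we do not classify the nongeneric cases. We also do not track the dependence of the constants on $d$ and $K$.

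\section*{Appendix}
\appendix

\section{Proofs for Section~\ref{sec:setup}}

We use the convention $\widehat G(\xi)=\int G(y)e^{-\mathrm i\xi\cdot y}\,\mathrm dy$.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Fourier inversion in polar coordinates gives the representation with
\[
 \phi_w(u)=\frac1{2(2\pi)^l}\int_\RR|\tau|^{l-1}\widehat G(\tau w)e^{\mathrm i\tau u}\,\mathrm d\tau .
\]
This is odd if $G$ is odd. The function $\tau^i|\tau|^{l-1}\widehat G(\tau w)$ has integrable weak derivatives up to order $i+1$, uniformly in $w$, which gives the decay of $\phi_w^{(i)}$.

Integration by parts now yields $\phi_w(u)=\frac12\int|u-b|\,\phi_w''(b)\,\mathrm db$, with $\int(1+|b|)|\phi_w''(b)|\,\mathrm db\le C$. Therefore, on $\{\ell_0\ne0\}$,
\[
 |\ell_0|\,G(\ell_1/\ell_0,\dots,\ell_l/\ell_0)
 =\frac12\iint\Big|\sum_iw_i\ell_i-b\,\ell_0\Big|\,\phi_w''(b)\,\mathrm db\,\mathrm dw .
\]
Since $|u|=\sigma(u)+\sigma(-u)$, the right side has cost at most $CB$ on all of $\RR^d$.
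\end{proof}

\section{Proofs for Section~\ref{sec:common}}\label{app:common}

\subsection{Step Functions and Their Jumps}

For a linear subspace $U\subseteq\RR^d$, let $\cH_j(U)$ be the span of the products of at most $j$ functions $\sgn\ell$, where $\ell$ ranges over nonzero linear forms on $U$. Functions equal almost everywhere are identified, and $\cH_{-1}(U)=\{0\}$. We call these \emph{step functions} and note two facts.

First, $\delta_v\cH_j(U)\subseteq\cH_{j-1}(U)$ for $v\in U$. Indeed, the factors with $\ell(v)\ne0$ become constant in the limit, and if there are none, the jump is zero.

Second, a product of $j$ signs of linearly dependent forms lies in $\cH_{j-1}(U)$. Indeed, a relation $\sum_{i\in I}c_i\ell_i=0$ with all $c_i\ne0$ gives $\prod_{i\in I}(1+\sgn(c_i\ell_i))=0$ almost everywhere.

\begin{lem}\label{lem:VG}
If $h\in\cH_j(U)$ and all its $j$-fold jumps along vectors of $U$ vanish, then $h\in\cH_{j-1}(U)$.
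\end{lem}

\begin{proof}
Let $\mathfrak H$ be a finite set of linear hyperplanes of $U$ on whose chambers $h$ is constant. We prove more precisely that $h$ is a polynomial of degree at most $j-1$ in the signs associated with $\mathfrak H$. We use induction on $j$, and for fixed $j$ on $|\mathfrak H|$. The cases $j=0$ and $\mathfrak H=\varnothing$ are immediate.

Pick $H=\ker\ell\in\mathfrak H$. For a step function $h'$, let $Jh'$ be the function on $H$ given by its limit from $\{\ell>0\}$ minus its limit from $\{\ell<0\}$. Checking on products of signs shows that $J\cH_j(U)\subseteq\cH_{j-1}(H)$, and that $J\delta_v=\delta_vJ$ for $v\in H$.

Any $(j-1)$-fold jump $h'$ of $h$ lies in $\cH_1(U)$, so it is a constant plus an odd function. For almost every $v$ we have $h'(v)-h'(-v)=\delta_vh'=0$. Thus $h'$ is constant and $Jh'=0$. It follows that all $(j-1)$-fold jumps of $Jh$ vanish.

The function $Jh$ is constant on the chambers cut out in $H$ by $\mathfrak H\setminus\{H\}$. By induction on $j$, it is the restriction to $H$ of a polynomial $P$ of degree at most $j-2$ in the signs of $\mathfrak H\setminus\{H\}$. Put $h_1=h-\frac12P\sgn\ell$. Then $Jh_1=0$, so $h_1$ is constant on the chambers of $\mathfrak H\setminus\{H\}$. It lies in $\cH_j(U)$ and has the same $j$-fold jumps as $h$. Induction on $|\mathfrak H|$ applies to $h_1$ and completes the proof.
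\end{proof}

\subsection{Smoothed Step Functions}

For a Schwartz function $g$ on $\RR^d$ and a step function $h$ on $U$, set
\[
 [g,h]_U(y):=\int_Ug(y-u)h(u)\,\mathrm du .
\]
Let $\cA_j$ be the span of these functions over all $U$, all $g$, and all $h\in\cH_j(U)$. Note that $[g,1]_U$ is a Schwartz function on the quotient $\RR^d/U$, and is a constant if $U=\RR^d$. By dominated convergence and the decay of $g$,
\begin{equation}\label{eq:jumpconv}
 \delta_v[g,h]_U=\begin{cases}[g,\delta_vh]_U,&v\in U,\\0,&v\notin U.\end{cases}
\end{equation}
In particular, $\delta_v\cA_j\subseteq\cA_{j-1}$.

\begin{lem}\label{lem:fan}
Each coordinate $f$ of $f_t$ is a finite sum $\sum_\Lambda g_\Lambda*\mathbf 1_\Lambda$, where the $\Lambda$ are simplicial cones independent of $t$, and the $g_\Lambda$ lie in a bounded subset of Schwartz space independent of $t$. In particular, $f\in\cA_d$.
\end{lem}

\begin{proof}
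Partition $\RR^d$, up to a null set, into finitely many simplicial cones $\Lambda$ on each of which a single form $\mu_i\cdot y$ is maximal. Fix $\varphi\in C_c^\infty$ with integral one. The functions $\chi_\Lambda=\varphi*\mathbf 1_\Lambda$ sum to one.

Fix $\Lambda$ and choose linear coordinates in which $\Lambda=[0,\infty)^d$. Dividing by the dominant exponential gives
\[
 f=\frac{c_0+\sum_ic_iE_i}{1+\sum_iE_i},\qquad E_i=b_ie^{-\lambda_i\cdot y},\qquad\lambda_i\in[0,\infty)^d,
\]
where the $b_i>0$ are bounded uniformly in $t$. The support of $\chi_\Lambda$ lies in $[-C,\infty)^d$. On that set all derivatives of $E_i$ and $\chi_\Lambda$ are bounded, and every derivative involving $\partial_l$ is $O(e^{-cy_l})$. By the chain and product rules, the same holds for $f\chi_\Lambda$.

Hence $g_\Lambda=\partial_1\cdots\partial_d(f\chi_\Lambda)$ and all its derivatives are $O(e^{-c\max_ly_l})$ and supported in $[-C,\infty)^d$. So $g_\Lambda$ is Schwartz, uniformly in $t$. Integrating from $-\infty$ in each variable gives $f\chi_\Lambda=g_\Lambda*\mathbf 1_\Lambda$. Finally, $\mathbf 1_\Lambda=2^{-d}\prod_l(1+\sgn y_l)\in\cH_d(\RR^d)$.
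\end{proof}

\begin{lem}\label{lem:mean}
If $h\in\cH_j(U)$ and $[g,1]_U=0$, then $[g,h]_U\in\cA_{j-1}$.
\end{lem}

\begin{proof}
The hypothesis says that $\widehat g$ vanishes on $U^\perp$. Hence $g=\sum_i\partial_{u_i}g_i$, where the $u_i$ form an orthonormal basis of $U$ and the $g_i$ are Schwartz. To see this, apply Taylor's formula to $\widehat g$ near $U^\perp$, and divide by $\sum_i(u_i\cdot\xi)^2$ away from it.

Now integrate by parts on $U$. A derivative of a product of at most $j$ signs is a linear combination of surface measures on hyperplanes $H\subset U$, each multiplied by an element of $\cH_{j-1}(H)$.
\end{proof}

\begin{prop}[Jumps detect the degree]\label{prop:degree}
Let $f\in\cA_j$. If all $j$-fold jumps of $f$ vanish, then $f\in\cA_{j-1}$. If they are all constant, then modulo $\cA_{j-1}$ the function $f$ is a sum of terms $[g,h]_{\RR^d}$ with $h\in\cH_j(\RR^d)$.
\end{prop}

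\begin{proof}
We first show that Schwartz functions $G_U$ on distinct quotients $\RR^d/U$ cannot cancel. Suppose a finite sum $\sum_UG_U$ vanishes, with every $G_U\ne0$. Take $U$ of maximal dimension, and choose $v\in U$ outside the other subspaces. Translating by $rv$ and letting $r\to\infty$ gives $G_U=0$, a contradiction.

Modulo $\cA_{j-1}$, write $f=\sum_U\sum_a[g_{U,a},h_{U,a}]_U$, where for each $U$ the $h_{U,a}\in\cH_j(U)$ are linearly independent modulo $\cH_{j-1}(U)$. For a $j$-tuple $\bv$, formula \eqref{eq:jumpconv} gives
\[
 \delta_\bv f=\sum_{U\ni v_1,\dots,v_j}\ \sum_a(\delta_\bv h_{U,a})\,[g_{U,a},1]_U ,
\]
in which each $\delta_\bv h_{U,a}$ is a constant. By the first paragraph, the inner sum vanishes for every $U$ under the first hypothesis, and for every $U\ne\RR^d$ under the second.

Fix such a $U$ and a point $y$. The step function $\sum_a[g_{U,a},1]_U(y)\,h_{U,a}$ has vanishing $j$-fold jumps, so it lies in $\cH_{j-1}(U)$ by Lemma~\ref{lem:VG}. By independence, $[g_{U,a},1]_U(y)=0$ for all $a$ and $y$. Lemma~\ref{lem:mean} then places the terms indexed by $U$ in $\cA_{j-1}$.
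\end{proof}

\subsection{The Upper Bound}

We call a smooth function $\phi$ on $\RR$ a \emph{symbol} if $|\phi^{(i)}(u)|\le C_i(1+|u|)^{-i}$ for all $i\ge0$.

\begin{prop}\label{prop:upper}
Let $R\ge2$.
\begin{enumerate}
\item[(a)] Every $f\in\cA_j$ has $\pn fR\le C(\log R)^j$. Moreover, on $\Omega_R$ it is an integral of functions $\phi(w\cdot y)$, with $|w|\le C$ and uniform symbol bounds on $\phi$, against a measure of mass at most $C(\log R)^j$.
\item[(b)] If $j$ is odd and $f=[g,h]_{\RR^d}$ with $h\in\cH_j(\RR^d)$, then $\pn fR\le C(\log R)^{j-1}$.
\end{enumerate}
\end{prop}

\begin{proof}
By induction on $j$, we may discard elements of $\cA_{j-1}$. So it suffices to treat $f=[g,h]_U$ with $h$ a product of $j$ signs of independent forms. Choose linear coordinates $(y',y'',y''')$, with $y'=(y_1,\dots,y_j)$, such that $U=\{y''=0\}$ and $h=\prod_{i\le j}\sgn y_i$. Write $[g,1]_U=G(y'')$.

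Fix a smooth odd function $T$ with $T=0$ on $[0,1]$ and $T=1$ on $[2,\infty)$. By Lemma~\ref{lem:mean}, we may replace $g$ by $\prod_{i\le j}\frac12T'(y_i)\cdot G(y'')\varphi(y''')$, where $\varphi$ is a bump of integral one. Since $\frac12T'*\sgn=T$, this reduces us to
\begin{equation}\label{eq:model}
 f(y)=T(y_1)\cdots T(y_j)\,G(y'').
\end{equation}
Let $\psi(u)=uT'(u)$. This function is odd and supported in $\{1\le|u|\le2\}$, and $T(u)=\int_1^\infty\psi(u/r)\,\mathrm dr/r$. With $\Psi(y')=\prod_i\psi(y_i)$,
\begin{equation}\label{eq:scales}
 f(y)=\int_{[1,\infty)^j}\Psi\Big(\frac{y_1}{r_1},\dots,\frac{y_j}{r_j}\Big)G(y'')\prod_i\frac{\mathrm dr_i}{r_i}.
\end{equation}
For $y\in\Omega_R$ only $[1,R]^j$ contributes. The integrand is a fixed Schwartz function composed with a contraction, so Lemma~\ref{lem:block} gives both assertions of (a).

In (b), $G$ is a constant, say $1$, and $\Psi$ is odd. Its profiles $\phi_w$ from Lemma~\ref{lem:block} thus vanish at $0$. Hence $\Phi_w(u)=\int_0^u\phi_w(b)\,\mathrm db/b$ satisfies $\Phi_w(0)=0$, $|\Phi_w'(0)|\le C$ and $|\Phi_w''(u)|\le C(1+|u|)^{-3}$. By Taylor's formula with integral remainder, $\Phi_w$ has bounded cost on $\RR$. Therefore
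\[
 F(y'):=\int_1^R\Psi(y'/r)\frac{\mathrm dr}r
 =\int_{\Sp^{j-1}}\big[\Phi_w(w\cdot y')-\Phi_w(w\cdot y'/R)\big]\,\mathrm dw
\]
has cost at most $C$, independently of $R$.

Split \eqref{eq:scales} according to which $r_i$ is smallest. When it is $r_1$, substitute $r_1=r$ and $r_i=r\rho_i$ for $i\ge2$. On $\Omega_R$ this part equals
\[
 \int_{[1,R]^{j-1}}F\Big(y_1,\frac{y_2}{\rho_2},\dots,\frac{y_j}{\rho_j}\Big)\prod_{i\ge2}\frac{\mathrm d\rho_i}{\rho_i},
\]
which costs at most $C(\log R)^{j-1}$. The other parts are the same up to a permutation of variables.
\end{proof}

\subsection{The Lower Bound}

\begin{prop}\label{prop:lower}
Let $f$ be a coordinate of $f_t$, and let $\bv$ be a $j$-tuple with $j\ge1$. Suppose that either \textup{(i)} $\delta_\bv f$ is nonconstant, or \textup{(ii)} $j$ is even and $\delta_\bv f$ is a nonzero constant. Then $f$ has certificates of order $(\log R)^j$. In case \textup{(i)} they satisfy
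\begin{equation}\label{eq:slope}
 |\langle\zeta,\sigma(w\cdot y-b)\rangle|\le C|w|\qquad\text{for all }w,b .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step I: truncated Hilbert kernels.}
Let $\kappa$ be smooth, odd, supported in $\{1\le|r|\le2\}$, nonnegative for $r>0$, and normalized by $\int_0^\infty\kappa=1$. Put $\varrho=R^{1/(2j+1)}$ and $a_i=\varrho^{2(j-i)+1}$, and define
\[
 \kappa_i(r):=\int_{a_i}^{\varrho a_i}\kappa(r/a)\,\frac{\mathrm da}{a^2},\qquad 1\le i\le j .
\]
Then $\int_0^\infty\kappa_i=\log\varrho$, and
\[
 \widehat\kappa_i(\tau)=\Theta(\varrho a_i\tau)-\Theta(a_i\tau),\qquad
 \Theta(\tau):=\int_0^\tau\widehat\kappa(u)\frac{\mathrm du}u .
\]
Because $\widehat\kappa(0)=0$, the function $\Theta'$ is integrable. Thus the supremum and the total variation of $\widehat\kappa_i$ are bounded independently of $R$.

For a fixed $\varphi\in C_c^\infty(\RR^d)$, to be chosen below, put $z=\sum_ir_iv_i$ and
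\[
 \omega(y):=\int_{\RR^j}\varphi(y-z)\prod_i\kappa_i(r_i)\,\mathrm dr,
 \qquad\text{so that}\qquad
 \widehat\omega(\xi)=\widehat\varphi(\xi)\prod_i\widehat\kappa_i(v_i\cdot\xi).
\]
For large $R$, the function $\omega$ is supported in $\Omega_R$, and it and its derivatives are $O((\log R)^j)$. Uniformly over unit vectors $w$ and over $R$,
\begin{equation}\label{eq:BV}
 \tau\mapsto\widehat\omega(\tau w)\quad\text{has bounded $L^1$ norm and bounded total variation.}
\end{equation}
This function is the Fourier transform of $\omega_w(b):=\int_{w\cdot y=b}\omega$.

On the support of $\prod_i\kappa_i$ we have $|r_i|\ge\frac\varrho2|r_{i+1}|$ and $|r_j|\ge\varrho$. Let $\epsilon_i=\sgn r_i$. The numbers $\mu_l\cdot z$ coincide for $l\in I(\epsilon)$, and for large $R$ they exceed all the others by at least $c\varrho$. Writing $f_I$ for the relevant coordinate of $f_{t,I}$, we get
\begin{equation}\label{eq:lex}
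 f(\cdot+z)=f_{I(\epsilon)}+O(e^{-c\varrho})\quad\text{in }C^2(\operatorname{supp}\varphi),
 \qquad z\cdot\nabla f_{I(\epsilon)}=0 .
\end{equation}

\emph{Step II: case \textup{(i)}.}
The function $\delta_\bv f$ is bounded and nonconstant, hence not affine. Choose a unit vector $e$ and $\varphi$ with $\langle\varphi,\partial_e^2\delta_\bv f\rangle\ne0$, and let $\zeta=\partial_e^2\omega$. By \eqref{eq:lex} and \eqref{eq:jump},
\[
 \langle\zeta,f\rangle=(\log\varrho)^j\langle\varphi,\partial_e^2\delta_\bv f\rangle+o(1).
\]
For $|w|=1$ we have $\langle\zeta,\sigma(w\cdot y-b)\rangle=(w\cdot e)^2\omega_w(b)$, which is bounded by \eqref{eq:BV}. Homogeneity gives \eqref{eq:slope}.

\emph{Step III: case \textup{(ii)}.}
Choose $\varphi$ even with integral one. Then $\omega$ has integral zero, and it is even because $j$ is even. Let $\zeta=\omega+\operatorname{div}(y\omega)$, so that $\langle\zeta,F\rangle=\langle\omega,F-y\cdot\nabla F\rangle$. Both parts of \eqref{eq:lex}, together with \eqref{eq:jump}, give
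\[
 \langle\zeta,f\rangle=(\log\varrho)^j\langle\varphi,(1-y\cdot\nabla)\delta_\bv f\rangle+o(1)
 =(\log\varrho)^j\,\delta_\bv f+o(1).
\]
For a neuron, $(1-y\cdot\nabla)\sigma(w\cdot y-b)=-b\,\mathbf 1_{\{w\cdot y>b\}}$. It therefore suffices to bound the integral of $\omega$ over half-spaces. For $|w|=1$, the function $\omega_w$ is even with integral zero, so
\[
 \int_b^\infty\omega_w=-\int_0^b\omega_w=-\frac1{2\pi}\int_\RR\frac{\sin b\tau}\tau\,\widehat\omega(\tau w)\,\mathrm d\tau .
\]
The primitive $\int_0^\tau\sin(bu)\,\mathrm du/u$ is bounded uniformly in $b$ and $\tau$. Integration by parts and \eqref{eq:BV} bound the right side by a constant.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:common} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
By \eqref{eq:common}, it suffices to treat $f_t$. Let $D$ be the highest order of a nonzero jump of $f_t$. Lemma~\ref{lem:fan} and repeated use of Proposition~\ref{prop:degree} put each coordinate of $f_t$ in $\cA_D$.

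If $D$ is even or some $D$-fold jump is nonconstant, then $N_t=D$, and Proposition~\ref{prop:upper}(a) gives the upper bound. Otherwise $N_t=D-1$, since a nonzero $D$-fold jump arises from a nonconstant $(D-1)$-fold jump. In this case the upper bound follows from the second part of Proposition~\ref{prop:degree} and both parts of Proposition~\ref{prop:upper}.

For $N_t\ge1$, the lower bound follows from Proposition~\ref{prop:lower} and \eqref{eq:robust}. For $N_t=0$, and for $R$ in a bounded range, it holds because $s_t$ is analytic and not identically zero.

For uniformity in $t$, note that $B_t$ and $\Sigma_t^{-1}$ are bounded, and that $f_t$ factors through a fixed projection of rank $k$. Apply Lemma~\ref{lem:fan} in $\RR^k$. For each cone $\Lambda$, the map
\[
 g\mapsto\sup_{R\ge2}\ (\log R)^{-2\lfloor k/2\rfloor}\,\pn{g*\mathbf 1_\Lambda}R
\]
is a finite seminorm on Schwartz space by Proposition~\ref{prop:upper}. It is lower semicontinuous, by weak-$*$ compactness of bounded sets of measures. By the uniform boundedness principle it is continuous, hence bounded on the bounded family of functions $g_\Lambda$.
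\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geom}]
(a) All $k$-fold jumps are constant, so it suffices to find a nonzero one. We use induction on $k$. For a segment, the difference of the endpoints is a nonzero $1$-fold jump.

For $k\ge2$, let $v_1$ expose the given facet. Then $\delta_{v_1}f_t=f_{t,I(+)}-f_{t,I(-)}$. The face exposed by $-v_1$ has dimension at most $k-2$, so every $(k-1)$-fold jump of the second term vanishes. The facet is a simplex, which is either a segment or itself satisfies the hypothesis. By induction, some $(k-1)$-fold jump of the first term is nonzero.

For almost every choice of means, $k=\min\{K-1,d\}$. If $k\ge2$, then almost surely all facets are simplices and no two are parallel. If $k=1$, then $N_t=0$.

(b) We have $N_t=0$ exactly when every $\delta_vf_t$ is constant. Since $f_{t,I}=\nabla\log\sum_{i\in I}\pi_{i,t}e^{\mu_i\cdot y}$, this says that the Laplace transforms of the two face measures differ by a factor $be^{a\cdot y}$. That is the stated condition.

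Under this condition opposite facets have equal volume, so $\Pi$ is centrally symmetric by Minkowski's uniqueness theorem. Each face is then a translate of its own reflection. A polytope all of whose faces are centrally symmetric is a zonotope.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:softmax}]
The map $S$ has the form of $f_t$ with means $e_1,\dots,e_K$, so $k=K-1$. For the upper bound we work in $\RR^k$. Any $F\in\cA_{k-1}$ satisfies
\[
 \pn{F(\beta\,\cdot)}1\le\beta\pn F\beta\le C\beta(\log\beta)^{k-1}.
\]
Modulo $\cA_{k-1}$, only terms \eqref{eq:model} with $j=k$ and constant $G$ remain. After substituting $y=\beta x$, the integrand in \eqref{eq:scales} costs at most $C\beta/\min_ir_i$ for $r\in[1,C\beta]^k$. Its integral over this cube is at most $C\beta(\log\beta)^{k-1}$.

For the lower bound, let $K\ge3$. Some $k$-fold jump of $S$ is nonzero by the preceding proof, so some $(k-1)$-fold jump is nonconstant. In the variable $y=\beta x$, every neuron $\sigma_\theta(x)$ has slope at most $1/\beta$. Apply Proposition~\ref{prop:lower} with $R=\beta$ and use \eqref{eq:slope}. For $K=2$, the cost is at least the Lipschitz constant of a coordinate, which has order $\beta$.
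\end{proof}

\section{Proofs for Section~\ref{sec:unequal}}\label{app:unequal}

In this appendix $n\ge2$ denotes a number of variables, and $x'=(x_1,\dots,x_{n-1})$.

\subsection{The Upper Bound for a Quadric}

\begin{prop}\label{prop:quadup}
Let $q(x)=\frac12x^\top Ax+b\cdot x+b_0$ on $\RR^n$, and let $\phi$ be a symbol. Then
\[
 \pn{\phi(q)\nabla q}R\le CR^n,\qquad R\ge1,
\]
where $C$ depends only on $n$, the symbol bounds, and an upper bound for the coefficients of $q$. If $q=x_n-|x'|^2$, the bound improves to $CR^{(n+2)/2}$.
\end{prop}

\begin{proof}
In Steps I and II we assume that $\phi$ is supported in $[-2,2]$.

\emph{Step I: the cost of one tile.}
Take a cutoff $\chi_0\in C_c^\infty$ equal to one on $[-4,4]^n$. The piece $\chi_0\phi(q)\nabla q$ has bounded cost by Lemma~\ref{lem:block}. Split $1-\chi_0$ by a smooth partition of unity, homogeneous of degree zero, subordinate to the cones $\{\pm x_i>\frac12\max_l|x_l|\}$. By symmetry, consider the cone around the positive $x_1$-axis, and write $x=(x_1,x'')$.

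Use a dyadic partition of unity in $x_1$, with scales $\rho=1,2,4,\dots$. At scale $\rho$, use a unit-lattice partition of unity in $\rho x''/x_1$. The resulting tiles are indexed by $a=(\rho,a'')$ with $a''\in\mathbb Z^{n-1}$ and $|a|\le C\rho$. In the coordinates
\[
 u_1=\rho/x_1,\qquad u''=\rho x''/x_1-a'',
\]
their cutoffs $\chi$ are supported in $[\frac12,2]\times[-1,1]^{n-1}$ and have uniformly bounded derivatives of each order.

Identify $u''$ with $(0,u'')$. Then $x=(a+u'')/u_1$, and
\[
 u_1^2\,q=v+P_2(u),\qquad u_1\nabla q=Aa+Au''+u_1b,
\]
where
\[
 v:=\tfrac12a^\top Aa+Aa\cdot u''+(b\cdot a)u_1
\]
and $P_2$ is a quadratic form with bounded coefficients. The piece $\chi\phi(q)\nabla q$ vanishes unless $|v|\le C$ somewhere on the tile, which requires
\begin{equation}\label{eq:active}
 |a^\top Aa|\le C\rho .
\end{equation}
With $\ell_0=x_1/\rho$, the piece equals $(1+|Aa|)\,|\ell_0|\,G(u,v)$, where
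\[
 G(u,v)=\chi(u)\,\phi\Big(\frac{v+P_2(u)}{u_1^2}\Big)\frac{Aa+Au''+u_1b}{1+|Aa|}.
\]
Regarded as a function of $n+1$ independent variables, $G$ lies in a bounded subset of Schwartz space. The functions $\ell_0$, $\ell_0u_1$ and $\ell_0u''$ are affine in $x$ with bounded coefficients. Under \eqref{eq:active}, $\ell_0v$ is affine with coefficients $O(\rho)$. By Lemma~\ref{lem:block} and continuity, the piece is represented on all of $\RR^n$ at cost at most
\[
 C\rho\,(1+|Aa|).
\]

\emph{Step II: summing over tiles.}
Fix $\rho$ and let $Q(a)=\frac12a^\top Aa$. We claim that, over the tiles satisfying \eqref{eq:active},
\begin{equation}\label{eq:count}
 \sum_a(1+|Aa|)\le C\rho^{n-1}.
\end{equation}
There are $O(\rho^{n-1})$ tiles. For $i\ge2$,
\[
 |(Aa)_i|\le C+\int_0^1|\partial_iQ(a+\tau e_i)|\,\mathrm d\tau,
\]
and $|Q|\le C'\rho$ on this segment. On any line, $Q$ has at most two monotone pieces. So the integral of $|\partial_iQ|$ over the part of a line in direction $e_i$ where $|Q|\le C'\rho$ is at most $4C'\rho$. There are $O(\rho^{n-2})$ lattice lines, and hence $\sum_a|(Aa)_i|\le C\rho^{n-1}$. Finally, the identity $\rho(Aa)_1=2Q(a)-\sum_{i\ge2}a_i(Aa)_i$ gives $|(Aa)_1|\le C+C\sum_{i\ge2}|(Aa)_i|$. This proves \eqref{eq:count}.

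Scale $\rho$ thus costs at most $C\rho^n$, and the scales $\rho\le2R$ together cost at most $CR^n$.

If $q=x_n-|x'|^2$, then \eqref{eq:active} reads $|a'|\le C\sqrt\rho$, so $|Aa|\le C\sqrt\rho$. For large $\rho$ this is possible only in the cones around the $x_n$-axis, where it leaves $O(\rho^{(n-1)/2})$ tiles. The total cost is then at most $CR^{(n+2)/2}$.

\emph{Step III: general symbols.}
A dyadic partition of unity gives $\phi(u)=\sum_\lambda\phi_\lambda(u/\lambda)$ over $\lambda=1,2,4,\dots$, where the $\phi_\lambda$ are supported in $[-2,2]$ and have uniformly bounded derivatives of each order. Only $\lambda\le CR^2$ contribute on $\Omega_R$.

The polynomials $q^\lambda(y)=q(\sqrt\lambda\,y)/\lambda$ have uniformly bounded coefficients, and
\[
 \phi_\lambda(q(x)/\lambda)\nabla q(x)=\sqrt\lambda\,\big[\phi_\lambda(q^\lambda)\nabla q^\lambda\big](x/\sqrt\lambda).
\]
The total cost is at most $C\sum_\lambda\sqrt\lambda\,(1+R/\sqrt\lambda)^n\le CR^n$, because $n\ge2$.

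For $q=x_n-|x'|^2$, use instead $y=(x'/\sqrt\lambda,\,x_n/\lambda)$. Then $q(x)/\lambda=q(y)$, and each coordinate of $(\nabla q)(x)$ is that of $(\nabla q)(y)$ times $\sqrt\lambda$ or $1$. The ball $\Omega_R$ maps into the slab $|y_n|\le R/\lambda$, inside which $\phi_\lambda(q(y))$ is supported in $|y|\le C(1+R/\lambda)$. The tiles meeting this smaller ball therefore represent the function on the whole slab. The total cost is at most $C\sum_\lambda\sqrt\lambda\,(1+R/\lambda)^{(n+2)/2}\le CR^{(n+2)/2}$.
\end{proof}

\subsection{The Lower Bound for a Quadric}

\begin{prop}\label{prop:quadlow}
\textup{(i)} Let $q=c_0+x_1x_n-P(1,x_2,\dots,x_{n-1})$, where $c_0\in\RR$ and $P$ is a nondegenerate quadratic form in $n-1$ variables. Then $\sig(q)\partial_nq$ has certificates of order $R^n$. They can be supported in $\{|x|\ge cR\}$ and in any prescribed conical neighborhood of the positive $x_1$-axis.

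\textup{(ii)} Let $q=x_n-|x'|^2$. Then $\sig(q)\partial_1q$ has certificates of order $R^{(n+2)/2}$.
\end{prop}

\begin{proof}
\emph{Step I: a projective chart.}
In case (i), put $z_1=1/x_1$, $z_i=x_i/x_1$ for $i\ge2$, and $\ell=z_1$. In case (ii), put $z'=x'/x_n$, $z_n=1/x_n$, $\ell=z_n$, $P(z')=|z'|^2$ and $c_0=0$. In both cases,
\[
 q=c_0+\frac{z_n-P(z')}{\ell^2}.
\]
Where $\ell>0$, we have $\ell\,\sigma_\theta(x)=\sigma_{\theta'}(z)$, with $\theta'$ a permutation of $\theta$. If $f$ is the function in the statement, then $\ell f=\sig(q)$ in case (i), and $\ell f=-2z_1\sig(q)$ in case (ii).

\emph{Step II: the test function.}
Since $\sig$ is not a polynomial, there is $\varphi\in C_c^\infty(\RR)$ such that $\psi=\varphi^{(n+2)}$ satisfies $\int\psi(u)\sig(c_0+u)\,\mathrm du=1$. Fix a small $\gamma>0$, and let $h\downarrow0$. Let $\chi\ge0$ be a fixed smooth bump, transplanted by an affine map to the set
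\[
 \begin{cases}
 h\le z_1\le(1+\gamma)h,\quad|z_i|\le\gamma\ \ (2\le i\le n-1),&\text{in case (i)},\\
 |z'-\sqrt h\,e_1|\le\gamma\sqrt h,&\text{in case (ii)}.
 \end{cases}
\]
The norm $\|\widehat\chi\|_{L^1}$ is invariant under affine maps, so it is independent of $h$. Define
\[
 \omega(z):=\chi(z')\,h^{-2}\,\psi(u),\qquad u:=\frac{z_n-P(z')}{h^2}.
\]
On the support of $\omega$ we have $\ell=h(1+O(\gamma+h))$, and hence $q=c_0+u+O(\gamma+h)$. Integrating first in $z_n$ gives, for small $\gamma$ and $h$,
\begin{equation}\label{eq:signal}
 \Big|\int\omega\,\ell f\,\mathrm dz\Big|\ge
 \begin{cases}c\,h,&\text{in case (i)},\\ c\,h^{n/2},&\text{in case (ii)}.\end{cases}
\end{equation}

\emph{Step III: pairing with a neuron.}
We have
\[
 \widehat\omega(\xi)=\widehat\psi(h^2\xi_n)\int\chi(z')e^{-\mathrm i(\xi'\cdot z'+\xi_nP(z'))}\,\mathrm dz' .
\]
This vanishes if $\xi_n=0$. Otherwise the Fourier transform of $e^{-\mathrm i\xi_nP}$ has constant modulus $C|\xi_n|^{-(n-1)/2}$, so Parseval's identity gives
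\[
 |\widehat\omega(\xi)|\le C\|\widehat\chi\|_{L^1}\,|\xi_n|^{-(n-1)/2}\,|\widehat\psi(h^2\xi_n)| .
\]
The function $\omega$ annihilates affine functions. Hence $b\mapsto\int\omega(z)\sigma(w\cdot z-b)\,\mathrm dz$ has compact support, and its Fourier transform is $-\widehat\omega(\tau w)/\tau^2$. For $|w|\le1$, Fourier inversion and the substitution $u=h^2\tau w_n$ yield
\begin{equation}\label{eq:noise}
 \Big|\int\omega(z)\sigma(w\cdot z-b)\,\mathrm dz\Big|
 \le C|w_n|\,h^{n+1}\int_\RR|u|^{-(n+3)/2}|\widehat\psi(u)|\,\mathrm du\le Ch^{n+1}.
\end{equation}
The last integral converges because $\widehat\psi$ vanishes to order $n+2$ at the origin.

Finally, set $\zeta(x)=h^{-n-1}\,\ell\,\omega(z)\,|\det(\partial z/\partial x)|$. It is supported where $|x|\asymp1/h$ and is bounded by a power of $1/h$. With $h=C/R$, estimates \eqref{eq:signal} and \eqref{eq:noise} show that $\zeta$ is a certificate of the stated order. In case (i), $|x_i/x_1|\le C(\gamma+h)$ on its support for all $i\ge2$, which gives the localization.
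\end{proof}

\subsection{Proofs of Theorems~\ref{thm:two} and~\ref{thm:many}}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The polynomial $q=q_1-q_2$ has Hessian $A=\Sigma_{2,t}^{-1}-\Sigma_{1,t}^{-1}$ and linear coefficient $b=e^{-t}(\Sigma_{1,t}^{-1}\mu_1-\Sigma_{2,t}^{-1}\mu_2)$. Since $\Sigma_{1,t}-\Sigma_{2,t}=e^{-2t}\Delta$, simultaneous diagonalization shows that $A$ and $\Delta$ have the same inertia.

The kernel of $A$ consists of the vectors $x=\Sigma_{1,t}y=\Sigma_{2,t}y$ with $y\in\ker\Delta$, and for these $b\cdot x=e^{-t}(\mu_1-\mu_2)\cdot y$. Thus $b\in\ran A$ if and only if $\mu_1-\mu_2\in\ran\Delta$.

By \eqref{eq:two}, it suffices to treat $\sig(q)\nabla q$. We may make an invertible affine change of variables, which only recombines its coordinates. In the semidefinite case we label the components so that $A\preceq0$. There are four normal forms, in which $Q$ denotes a nondegenerate quadratic form in the indicated variables, if there are any.
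\begin{itemize}
\item $A\preceq0$ and $b\in\ran A$. Then $q=c_0-|x|^2$ in $r$ variables. The function $\sig(q)\nabla q$ is Schwartz in these variables, so it has bounded cost.
\item $A\preceq0$ and $b\notin\ran A$. Then $q=x_n-|x'|^2$ with $n=r+1$. Propositions~\ref{prop:quadup} and~\ref{prop:quadlow}(ii) give the order $R^{(r+3)/2}$.
\item $A$ indefinite and $b\in\ran A$. Then $q=c_0+x_1x_n-1-Q(x_2,\dots,x_{n-1})$ with $n=r$. Take $P=z_1^2+Q$.
\item $A$ indefinite and $b\notin\ran A$. Then $q=x_1x_n-x_2-Q(x_3,\dots,x_{n-1})$ with $n=r+1$. Take $P=z_1z_2+Q$.
\end{itemize}
In the last two cases $P$ is nondegenerate, so Propositions~\ref{prop:quadup} and~\ref{prop:quadlow}(i) give the order $R^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Upper bound.}
Write $\mathbf q=(q_1,\dots,q_K)$, and choose $L=CR^2$ so that $|\mathbf q|\le L/2$ on $\Omega_{2R}$ for all $t$. The coordinates of the softmax map $S$ lie in $\cA_{K-1}$, by Lemma~\ref{lem:fan} and Proposition~\ref{prop:degree}. By Proposition~\ref{prop:upper}(a), on the ball of radius $L$ in $\RR^K$ the field $S$ is an integral of fields $a\,\phi(e\cdot y)$ against a measure of mass at most $C(\log R)^{K-1}$. Here $a$ and $e$ are unit vectors and $\phi$ has uniform symbol bounds. We have absorbed the factor $|w|\le C$ into $\phi$, which preserves those bounds.

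Split $a$ into its components parallel and orthogonal to $e$, and write $S=S^\parallel+S^\perp$ accordingly. In \eqref{eq:score}, the field $S^\parallel$ contributes an integral of terms
\[
 (a\cdot e)\,\phi(e\cdot\mathbf q)\,\nabla(e\cdot\mathbf q).
\]
By Proposition~\ref{prop:quadup}, their total cost is at most $CR^d(\log R)^{K-1}$.

The field $S^\perp$ is divergence-free by construction. It is also curl-free on the ball, because $S$ and $S^\parallel$ are gradients. So it is harmonic there, and it is bounded by $C(\log R)^{K-1}$. Interior estimates bound its derivatives of order $i$ on the half-size ball by $C_iL^{-i}(\log R)^{K-1}$. Consequently,
\[
 y\mapsto\sum_iS_i^\perp(\mathbf q(Ry))\,(\nabla q_i)(Ry)
\]
and each of its derivatives are $O(R(\log R)^{K-1})$ on $\Omega_2$. After multiplying by a fixed cutoff, Lemma~\ref{lem:block} bounds the cost of this contribution on $\Omega_R$ by $CR(\log R)^{K-1}$. All constants are independent of $t$.

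\emph{Part \textup{(a)}.}
For $l\ne i$, the Hessian of $q_l-q_i$ is negative definite. Hence $s_t-\nabla q_i$ is Schwartz, and Lemma~\ref{lem:block} applies.

\emph{Part \textup{(b)}.}
Consider the functions $\lambda_i(v)=v^\top\Sigma_{i,t}^{-1}v$ on $\Sp^{d-1}$. For almost every choice of covariances, all differences $\Sigma_{i,t}^{-1}-\Sigma_{l,t}^{-1}$ are invertible. By parametric transversality, we may also assume that the set where three of the $\lambda_i$ coincide is a finite union of closed submanifolds of codimension two. This set is empty when $d=2$, and in every dimension its complement is dense and path-connected.

Some open set $V_i=\{\lambda_i<\min_{l\ne i}\lambda_l\}$ is nonempty. It is not the whole sphere, since we are not in case (a). At a boundary point, $\lambda_i=\lambda_l$ for some $l$, and invertibility shows that $\lambda_i-\lambda_l$ has nonzero tangential gradient there. So the complement of $\overline{V_i}$ is a nonempty open set. Join it to $V_i$ by a path avoiding triple coincidences. This path meets $\partial V_i$ at a point $v$ where exactly two of the functions attain the minimum, say $\lambda_1$ and $\lambda_2$.

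The vector $v$ is isotropic for the nondegenerate Hessian of $q=q_1-q_2$, so it lies in a hyperbolic plane. We can therefore choose the third normal form above, with $n=d$ and with $v$ along the positive $x_1$-axis. Take the certificates of Proposition~\ref{prop:quadlow}(i) in a narrow cone around $v$. On their support, the weights $S_l(\mathbf q)$ with $l\ge3$ are $O(e^{-cR^2})$. So $s_t$ differs there from the field \eqref{eq:two} by $O(e^{-cR^2})$, and the same functions are certificates of order $R^d$ for $s_t$.
\end{proof}

\section{Proofs for Section~\ref{sec:stat}}

We use two known results.

\emph{Discretization} \cite{Mat,Sie}. For every probability measure $\nu$ on $\Sp^d$ and every $m\ge1$, there is a probability measure $\nu_m$ with at most $m$ atoms such that
\[
 \sup_{X\in\Sp^d}\Big|\int|\theta\cdot X|\,\mathrm d(\nu-\nu_m)(\theta)\Big|\le C_d\,m^{-(d+3)/(2d)} .
\]

\emph{Oracle inequality} \cite[Theorem 4 and Propositions 2--4, with the radii of Theorem 6]{LYZ}. Fix a Gaussian mixture, $t>0$ and $\eta\in(0,1)$. If $m\le n$ and $1\le M\le(\log n)^{O(1)}$, then with probability at least $1-\eta$,
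\[
 \mathcal R_t(\widehat s_t)\le4\inf_{F\in\mathcal F_{m,M}}\mathcal R_t(F)+\widetilde O(m/n).
\]

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
\emph{Upper bounds.}
Represent each coordinate of $s_t$ on $\Omega_R$ by a measure $\nu$ of mass at most $C\Gamma(R)$. Write $\sigma(u)=(|u|+u)/2$, and discretize the positive and negative parts of $\nu$ in the term containing $|u|$. The remaining term is affine and needs two neurons. For large $m$, this gives $F\in\mathcal F_{m,C\Gamma(R)}$ with
\[
 |F(x)-s_t(x)|\le C\,\Gamma(R)\,(1+|x|)\big(m^{-(d+3)/(2d)}+\mathbf 1_{\{|x|\ge R\}}\big),\qquad x\in\RR^d,
\]
where we used the linear growth of $s_t$. Since $P_t$ has Gaussian tails,
\[
 \mathcal R_t(F)\le C\,\Gamma(R)^2\big(m^{-(d+3)/d}+e^{-cR^2}\big).
\]
Taking $R=C\sqrt{\log(1/\varepsilon)}$ and $m$ large gives the upper bound on $M_t(\varepsilon)$. Taking $R=C\sqrt{\log n}$ and $m=\lceil n^{d/(2d+3)}\rceil$ in the oracle inequality gives (a).

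\emph{Lower bounds.}
If $\Gamma\equiv1$, the lower bound holds because $\|F\|_{L^2(P_t)}\le CM$ on $\mathcal F_{m,M}$ and $s_t\not\equiv0$. Otherwise $s_t$ has certificates of order $\Gamma$. We have $p_t\ge e^{-CR^2}$ on $\Omega_R$ for $R\ge1$. So if $\mathcal R_t(F)\le\varepsilon$ and $R=c\sqrt{\log(1/\varepsilon)}$ with $c$ small, then $\|F-s_t\|_{L^2(\Omega_R)}\le\varepsilon^{1/4}$. By \eqref{eq:robust}, any such $F\in\mathcal F_{m,M}$ satisfies
\[
 M\ge\pn FR\ge c\,\Gamma(R)-R^C\varepsilon^{1/4}\ge c'\,\Gamma\big(\sqrt{\log(1/\varepsilon)}\big)
\]
for small $\varepsilon$. Setting $\varepsilon=n^{-1/2}$ gives (b). This argument uses only the certificates, so it also applies in the setting of Theorem~\ref{thm:many}(b).
\end{proof}

\end{document}
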